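# Snowflake Embeddings: recovering the parametrization of a flat rough manifold from a fixed number of distorted Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Images of a translating object with sharp edges form a nondifferentiable manifold, on which distance behaves like the square root of parameter distance. We show that this roughness permits recovery of the parametrization from data that retain no isometry.

Let Θ ⊂ ℝᵈ, d ≥ 2, be bounded, open and connected. Suppose it is embedded in a Hilbert space so that distances are globally comparable, and locally asymptotic, to the α-th power of a fixed norm, with 0 < α < 1. Parameters are sampled from a density bounded above and below. Each data point is reduced to n Gaussian linear measurements, which then pass through a smooth nonlinear map. This map must have a smooth left inverse, and both must have bounded derivatives. The domain, norm, embedding, density, measurements and nonlinear map are all unknown.

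If n > (d+1)/α, an explicit estimator recovers the parameters up to an affine map, consistently as the sample grows with n fixed. The estimator uses d, α, an exponent p and one sufficiently large tuning constant. If n < d/α, no estimator is consistent. For smooth isometric manifolds (α = 1), no finite n suffices in general. For images of translating convex objects of distinct colors, 2d+3 measurements suffice and 2d−1 do not.

The estimator solves a nonconvex optimization problem, and we prove no rate of convergence.

**Keywords:** Manifold Learning; Image Articulation Manifolds; Random Projections; Gaussian Process Latent Variable Models; Identifiability.

## 1 Introduction

Donoho and Grimes [1] showed that the coordinates of a smooth manifold can be recovered when it is locally isometric to an open, connected subset of ℝᵈ. This removed the convexity required by Isomap [2]. Their evidence that isometry occurs in practice came from libraries of images of moving objects [3].

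Two difficulties remain. First, images with sharp edges do not form smooth manifolds [4], so the theorem does not apply directly to its motivating examples. Second, isometry is fragile. A fixed number of random projections preserves it only approximately [5, 6], and a nonlinear sensor destroys it. Recovering latent variables through an unknown nonlinear map is in general ill-posed [9].

In this paper we show that the first difficulty resolves the second. We consider rough manifolds on which local distance is the α-th power of a fixed norm, with 0 < α < 1 and d ≥ 2. Under the assumptions of Sections 2 and 3, the parametrization can be recovered from any fixed number n > (d+1)/α of Gaussian measurements, even after an unknown smooth invertible distortion (Theorem 2). Fewer than d/α measurements never suffice (Theorem 3). For images of translating objects, this leaves only three values of n undecided, whatever the dimension d.

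Two observations drive the proof. The increments of a rough manifold at widely separated scales are nearly orthogonal, so one random projection behaves like a long sequence of independent projections. Averaging over scales then determines the parameters up to a conformal map. The second observation removes this ambiguity: a nonconstant function cannot be both a smooth function of the parameters and a smooth function of the measurements.

## 2 Notation and Motivation

The parameter space Θ ⊂ ℝᵈ is bounded, open and connected. We assume nothing about its boundary. A map ψ sends Θ into a real Hilbert space, whose norm is written ‖·‖. The parameters θ₁, …, θ_N are independent with density ρ, where 0 < ρ₋ ≤ ρ ≤ ρ₊ < ∞ on Θ and ρ = 0 elsewhere. The points ψ(θᵢ) reach us in two stages.

- *Measurement.* We apply A = (A₁, …, Aₙ), where the A_l are independent isonormal Gaussian processes, independent of the sample. For images, these are inner products with n white-noise masks. The same A is used for every data point.
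- *Distortion.* We apply a fixed map G : ℝⁿ → ℝ^{n′}.

Write

$$X=A\psi,\qquad Y=G\circ X,\qquad y_i=Y(\theta_i).$$

Thus X is a Gaussian field, and X(θ) − X(θ′) has covariance ‖ψ(θ) − ψ(θ′)‖² Iₙ.

**Blind Recovery Problem:** *Given only y₁, …, y_N, find points w₁, …, w_N ∈ ℝᵈ for which*

$$\ell(w)=\inf_{T\ \mathrm{affine}}\ \frac1N\sum_i|T(w_i)-\theta_i|$$

*tends to zero in probability as N → ∞.*

We call a procedure with this property *consistent*.

## 3 From Isometries to Snowflakes

Let ψ(θ) ∈ L²(ℝ²) be the indicator of the unit ball centered at θ, as in [1]. For nearby parameters, ‖ψ(θ) − ψ(θ′)‖² is asymptotic to 4|θ − θ′|. A fractional power of a metric is called a *snowflake*. We fix 0 < α < 1, put k = ⌈1/α⌉, and replace local isometry by the following assumptions.

**(SNO1)** *Local snowflake isometry.* There is a norm |·|_* on ℝᵈ such that, for every θ ∈ Θ,

$$\frac{\|\psi(\theta')-\psi(\theta'')\|}{|\theta'-\theta''|_*^{\alpha}}\to1\qquad\text{as }\theta',\theta''\to\theta,\ \ \theta'\ne\theta''.$$

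**(SNO2)** *Separation.* The ratio ‖ψ(θ) − ψ(θ′)‖ / |θ − θ′|^α is bounded above and away from zero for θ ≠ θ′ in Θ.

**(DIST)** *Smooth distortion.* G has a left inverse G⁻ : ℝ^{n′} → ℝⁿ. Both maps are C^{k+2}, and their derivatives of orders 1, …, k+2 are bounded.

An affine change of parameters preserves these assumptions. The affine ambiguity in ℓ is therefore unavoidable when the norm is unknown.

By (SNO2), X has a version that is almost surely Hölder continuous of order α/2, and we use that version. By (DIST), G is bi-Lipschitz onto its image, and the singular values of DG are bounded above and away from zero.

## 4 The 𝒥-Functional

Assume nα > d+1, and fix p with 1 < p < nα − d. This section defines the continuum problem that our estimator approximates.

For a d × d matrix M, let

$$\Phi(M)=\int_{\mathbb R^d}|Mv|^p\,e^{-|v|_*^\alpha}\,dv .$$

The set {Φ ≤ 1} is compact and convex, and Φ(M) depends only on (MᵀM)^{1/2}. Since log det is strictly concave, a unique positive definite matrix L maximizes the determinant on this set. This is a version of the Lewis position [18]. We have Φ(L) = 1 and

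$$|\det M|\le \det L\cdot\Phi(M)^{d/p}. \tag{1}$$

Equality holds exactly when M = Φ(M)^{1/p}OL with O orthogonal. If the norm is invariant under an irreducible subgroup of O(d), uniqueness makes L commute with that subgroup, so L is scalar.

Let ξ be a standard Gaussian vector in ℝⁿ. For s ∈ {0, p}, put

$$c_s(z)=\mathbb E\,|DG(z)\xi|^{-(d+s)/\alpha}.$$

These expectations are finite because n > (d+p)/α. Separating the length and direction of ξ shows that log c_s is bounded, together with its derivatives up to order k+1. Define a probability density π on Θ and a function ω on ℝⁿ by

$$\pi=\frac{\rho^2\,c_0(X)}{Z},\qquad \omega=\frac{Z\,c_p}{c_0},\qquad Z=\int_\Theta\rho^2c_0(X).$$

Let h denote differential entropy, with h = −∞ for measures that have no density. For bounded f ∈ W^{1,1}_{loc}(Θ; ℝᵈ) and a ∈ C^k(ℝ^{n′}), set

$$\mathcal Q(f,a)=\int e^{a(Y)}\,\omega(X)\,\Phi(\nabla f)\,d\pi,\qquad \mathcal J(f,a)=h(f_*\pi)+\frac dp\int a(Y)\,d\pi .$$

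Here f is a candidate coordinate system, and the weight a serves to cancel the factor ω introduced by the distortion. Finally, put

$$\mathcal J^*=h(\pi)+\log\det L-\frac dp\int\log\omega(X)\,d\pi .$$

A *similarity* is a rigid motion followed by a positive dilation.

**Theorem 1** *Suppose d ≥ 2, 1 < p < nα − d, and (SNO1), (SNO2), (DIST) hold. Almost surely, every pair with 𝒬(f,a) ≤ 1 has 𝒥(f,a) ≤ 𝒥\*. Equality implies that f(x) = S(Lx) almost everywhere, for some similarity S.*

The proof is in Appendix A.

## 5 Multiscale Entropy Embedding

The functionals 𝒬 and 𝒥 involve unknown objects. Their empirical versions use only the data.

**Multiscale Entropy Embedding:**

*Input:* points y₁, …, y_N ∈ ℝ^{n′}.

*Parameters:* d, α, an exponent p, and a constant Λ.

*Constraints:* 1 < p < nα − d.

*Output:* points w₁, …, w_N in the unit ball of ℝᵈ.

*Procedure:*

- *Build Kernels.* Let J = ⌈√(log N)⌉ and δ_j = 2^{−j}. For 1 ≤ j ≤ J, put
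$$K^j_{il}=\exp(-|y_i-y_l|/\delta_j^\alpha).$$

- *Weight the Points.* Put
$$D_i=\frac1{JN}\sum_{j,l}\delta_j^{-d}K^j_{il},\qquad \hat\pi_i=\frac{\min(D_i,\Lambda)}{\sum_l\min(D_l,\Lambda)} .$$

- *Form the Energy.* Put
$$\mathcal Q_N(w,a)=\frac1{JN^2}\sum_{j,i,l}\delta_j^{-d-p}\,e^{a(y_i)}K^j_{il}\,|w_i-w_l|^p .$$

- *Form the Objective.* Let ν_w be the mixture, with weights π̂ᵢ, of the uniform distributions on the balls B(wᵢ, δ_J). Put
$$\mathcal J_N(w,a)=h(\nu_w)+\frac dp\sum_i\hat\pi_i\,a(y_i).$$

- *Optimize.* Consider pairs with |wᵢ| ≤ 1, ‖a‖_{C^{k+1}} ≤ Λ and 𝒬_N(w,a) ≤ 1. Choose, measurably, one whose objective is within 1/N of the supremum. Return w.

The following is our main result.

**Theorem 2** *In the setting of Section 2, let d ≥ 2, 0 < α < 1 and n > (d+1)/α. Fix 1 < p < nα − d, and assume (SNO1), (SNO2) and (DIST). There is Λ₀ such that, for every fixed Λ ≥ Λ₀,*

$$\inf_{S\ \mathrm{similarity}}\ \frac1N\sum_i|S(w_i)-L\theta_i|\to0\qquad\text{in probability}.$$

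*In particular, the procedure is consistent. The same holds if each yᵢ is perturbed arbitrarily by at most N^{−c}, for a fixed c > 0.*

*The constant Λ₀ depends only on d, n, n′, α, p, the norm, the diameter of Θ, the bounds ρ_±, and the bounds in (DIST).*

The number of measurements is nearly optimal, and roughness cannot be dropped.

**Theorem 3**

*(a) Assume (SNO2), (DIST) and n < d/α. There is c > 0 such that every procedure has P(ℓ(w) ≥ c) ≥ 1/2 for all large N. This holds even if the procedure is given Θ, ρ, ψ, A and G.*

*(b) For every d there are two smooth isometric models, satisfying (SNO1) and (SNO2) with α = 1 and the Euclidean norm, with the following property. For every finite n, and with G the identity, no procedure is consistent for both.*

Theorems 2 and 3 are proved in Appendices B and C.

## 6 Comparison to Earlier Work

The closest work in manifold learning concerns random projections of smooth manifolds [5, 6]. Those guarantees allow a distortion ε and use a number of projections of order at least d/ε². Theorem 3(b) shows that, for smooth manifolds, the error cannot in general vanish with n fixed.

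With G the identity, our model is a Gaussian process latent variable model [7]. Fractional Brownian fields and Matérn fields of smoothness α < 1 satisfy our assumptions. Whiteley, Gray and Rubin-Delanchy [8] recover latent geometry in such models as the number of features tends to infinity. Here that number is fixed, and the features may be mixed nonlinearly.

The observed set need not be an embedded copy of Θ. A fractional Brownian field has double points when n < 2d/α (see [13]), and Theorem 2 reaches into this range. Almost-everywhere injectivity of random projections is known once n exceeds the dimension of the measure [12]. That result does not provide a way to invert an unknown projection of an unknown manifold.

Local fluctuations have been used before to undo an unknown map. Singer and Coifman [10] use short trajectories of a diffusion started at each data point. Anderes and Chatterjee [11] recover a planar deformation from a rough field observed at known locations. Our data come with neither trajectories nor locations.

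Several ingredients of the proof have antecedents. Averaging over scales appears in the average densities of Bedford and Fisher [14]. The passage from nonlocal and graph energies to Sobolev energies follows [15, 16]. Balancing an alignment energy against an entropy is familiar from contrastive learning [17]. Lemma 6 is in the spirit of the Doob–Meyer theorem for rough paths [19], and Theorem 3(a) uses the standard second-moment bound for occupation densities [22].

## 7 Image Example

Let Ω₁, …, Ω_q be planar convex bodies, each drawn in its own color channel. Let ψ(θ) be the image in which they are translated by θ = (θ¹, …, θ^q), so that d = 2q. The set Θ may be any bounded, open, connected set of positions. In particular, it may exclude collisions.

**Corollary 4** *For these images, with ρ as in Section 2 and G satisfying (DIST), the positions can be recovered consistently from n ≥ 2d+3 measurements. They cannot be recovered consistently from n ≤ 2d−1. If the bodies are equal balls, the recovery is up to a similarity.*

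To see this, write v = θ′ − θ and let ν be the outer normal. Then

$$\|\psi(\theta)-\psi(\theta')\|^2=\sum_i|\Omega_i\,\triangle\,(\Omega_i+v^i)|=\sum_i\int_{\partial\Omega_i}|v^i\cdot\nu|+o(|v|).$$

The middle expression is continuous, and positive for v ≠ 0. The leading term on the right is a norm. Hence (SNO1) and (SNO2) hold with α = 1/2, and we may take p = 5/4.

For equal balls, the norm is a multiple of Σ|vⁱ|. Rotations and permutations of the blocks act irreducibly and preserve this norm, so L is scalar. □

Thus seven distorted measurements per image suffice for one moving ball, and eleven suffice for two balls of different colors. If the raw images are available, we can apply A ourselves. The corollary therefore also recovers the positions from unblurred images.

## 8 Discussion

For the rough manifolds considered here, the parametrization survives both compression to a fixed dimension and an unknown smooth change of coordinates on the measurements. The information that identifies it lies in the fine-scale structure of the data.

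The result is asymptotic and uses ever finer resolution as N grows. We give neither a rate nor an efficient way to solve the optimization problem. We also require the norm in (SNO1) to be the same at every point, which is our analogue of flatness.

The range d/α ≤ n ≤ (d+1)/α remains open. For images, it consists of the values 2d, 2d+1 and 2d+2. Our argument needs the parameter distance between neighbors in the data to have a bounded moment of some order p > 1 after rescaling. This fails when nα ≤ d+1.

## A Appendix: Proof of Theorem 1

Throughout the appendices, C and c denote positive constants that may change from line to line. For x ∈ Θ and v ∈ ℝᵈ, put

$$\xi_j(x,v)=\frac{X(x+\delta_jv)-X(x)}{\delta_j^\alpha},$$

with ξ_j = 0 if x + δ_j v ∉ Θ.

**Lemma 5** *Fix x ∈ Θ, v ≠ 0, and a continuous function φ with |φ(z)| ≤ Ce^{C|z|}. Then, as b → ∞,*

$$\sup_{j\ge1}\ \mathbb E\,\Big|\frac1b\sum_{m=0}^{b-1}\varphi(\xi_{j+m}(x,v))-\mathbb E\,\varphi(|v|_*^\alpha\xi)\Big|\to0 .$$

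**Proof of Lemma 5.** Apply polarization and (SNO1) to the three points x, x + δ_j v and x + δ_{j+m}v. As j → ∞ with m fixed, the covariance of ξ_j and ξ_{j+m} tends to |v|_*^{2α}γ(m)Iₙ, where

$$\gamma(m)=\frac{1+t^{2\alpha}-(1-t)^{2\alpha}}{2t^\alpha},\qquad t=2^{-m}.$$

So blocks of a fixed length b₀ converge in law to blocks of a stationary Gaussian sequence. Since 0 < α < 1, we have γ(m) → 0. The limiting sequence is therefore ergodic, and its expected error e(b₀) tends to zero as b₀ → ∞.

By (SNO2), the variables φ(ξ_j) are bounded in L². Hence every block of length b₀ that starts late enough has expected error at most e(b₀) + 1/b₀. Any long block splits into such blocks and a number of leftover terms bounded independently of j and b. Let b → ∞, and then b₀ → ∞. □

**Lemma 6** *Almost surely, the following holds for all u ∈ C^k(ℝⁿ): if u∘X is C¹ on Θ, then u∘X is constant.*

**Proof of Lemma 6.** Take x in a countable dense subset of Θ, and let e be a coordinate vector. Apply Lemma 5 to a countable family of nonnegative bump functions, passing to an almost surely convergent subsequence for each. It follows that, almost surely and for all such x and e, every z ∈ ℝⁿ is a limit point of ξ_j = ξ_j(x,e).

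Write ε = δ_j^α. Along any subsequence on which ξ_j is bounded, Taylor's formula gives

$$\delta_j\,\partial_e(u\circ X)(x)+o(\delta_j)=\sum_{m=1}^k\varepsilon^mP_m(\xi_j)+o(\varepsilon^k),$$

where P_m is a homogeneous polynomial of degree m.

Suppose some P_m with m < k is nonzero, and take the least such m. Since m < 1/α, we have δ_j = o(ε^m). Dividing by ε^m and letting ξ_j → z with P_m(z) ≠ 0 gives a contradiction.

Only P_k remains. Now let ξ_j → 0. The right side is o(ε^k), and ε^k ≤ δ_j. Thus ∂_e(u∘X)(x) = 0. Continuity of the gradient and connectedness of Θ finish the proof. □

We use two published facts.

- *Area formula* [20]. If f ∈ W^{1,1}_{loc}(Θ; ℝᵈ), there is a set E of full measure such that, for all measurable φ ≥ 0,
$$\int_E\varphi\,|\det\nabla f|\,dx=\int\sum_{x\in E\cap f^{-1}(z)}\varphi(x)\,dz .$$

- *Liouville's theorem* ([21], Chapter 5; Weyl's lemma when d = 2). Suppose a Lipschitz map of a ball in ℝᵈ into ℝᵈ has, almost everywhere, a derivative that is a positive multiple of an orthogonal matrix, with determinant of one sign. Then it is a Möbius map if d ≥ 3, and holomorphic or antiholomorphic if d = 2.

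**The inequality.** We may assume h(f_*π) > −∞, so that f_*π has a density μ. By the area formula, f maps E ∩ {det ∇f = 0} to a null set. That subset of E is therefore null, and we discard it. Then

$$\mu(z)=\sum_{x\in E\cap f^{-1}(z)}\frac{\pi(x)}{|\det\nabla f(x)|}.$$

Put t(x) = e^{a(Y)}ω(X)Φ(∇f). Keeping one term of the sum, and then using (1) and log t ≤ t − 1, we obtain almost everywhere

$$\begin{aligned}
-\log\mu(f)&\le-\log\pi+\log|\det\nabla f|\\
&\le-\log\pi+\log\det L+\tfrac dp\log\Phi(\nabla f)\\
&\le-\log\pi+\log\det L-\tfrac dp\big(a(Y)+\log\omega(X)\big)+\tfrac dp\,(t-1).
\end{aligned}$$

Integrating against π gives 𝒥 ≤ 𝒥\*.

**The case of equality.** All three inequalities must then be equalities almost everywhere. The first says that f is injective on a set of full measure. The other two say that

$$\nabla f(x)=\lambda(x)\,O(x)\,L,\qquad O(x)\in O(d),\qquad \lambda=\big(e^{a(Y)}\omega(X)\big)^{-1/p}. \tag{A1}$$

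The function λ is continuous and positive. Hence F = f∘L⁻¹ has a locally Lipschitz representative.

We show that F is locally bi-Lipschitz. Work in a small ball, on which λ₋ ≤ λ∘L⁻¹ ≤ λ₊. Take x ≠ x′ near its center, and put r = |x − x′|/2. The open balls of radius r about x and x′ are disjoint. By the area formula and almost-everywhere injectivity, the image of their union has volume at least 2λ₋ᵈ|B_r|. This image lies in the union of the two balls of radius λ₊r about F(x) and F(x′). Once λ₋/λ₊ is close enough to 1, comparison of volumes forces |F(x) − F(x′)| ≥ λ₊r.

Thus F is a local homeomorphism, and its Jacobian has locally constant sign almost everywhere. By Liouville's theorem, F is smooth, and so is λ. But (A1) expresses λ as u∘X, with u = (e^{a∘G}ω)^{−1/p} ∈ C^k. By Lemma 6, λ is constant. So F is locally a similarity, and by connectedness it is a single similarity. □

## B Appendix: Proof of Theorem 2

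**Step 1: The limiting kernel.** For x ∈ Θ and v ∈ ℝᵈ, let

$$\kappa_j(x,v)=\exp\big(-|Y(x+\delta_jv)-Y(x)|/\delta_j^\alpha\big),$$

with κ_j = 0 if x + δ_j v ∉ Θ. Define

$$g_j=\kappa_j\,\rho(x)\rho(x+\delta_jv),\qquad g_{j,b}=\frac1b\sum_{m=0}^{b-1}g_{j+m},\qquad g=\rho(x)^2\,\mathbb E_\xi\,e^{-|v|_*^\alpha|DG(X(x))\xi|},$$

where E_ξ averages over ξ alone. All three functions are bounded by ρ₊². Rescaling v gives, with β = ∫exp(−|v|_*^α)dv,

$$\int g\,dv=\beta\rho^2c_0(X),\qquad \int g\,|Mv|^p\,dv=\pi\,\omega(X)\,\Phi(M). \tag{B1}$$

By (SNO2) and (DIST),

$$\mathbb E\,\kappa_j(x,v)\le\mathbb E\,e^{-c|v|^\alpha|\xi|}\le C(1+|v|)^{-n\alpha}. \tag{B2}$$

The same bound holds for g. It is integrable against 1 + |v|^p, because nα > d + p.

**Lemma 7** *As b → ∞,*

$$\sup_{j\ge1}\ \mathbb E\iint|g_{j,b}-g|\,(1+|v|^p)\,dx\,dv\to0 .$$

**Proof of Lemma 7.** By (B2) and the continuity of translation in L¹, replacing ρ(x + δ_j v) by ρ(x) in g_j causes an error that tends to zero as j → ∞. Block averages of these errors tend to zero uniformly in the starting index.

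Fix x and v ≠ 0. By Taylor's formula, κ_j − exp(−|DG(X(x))ξ_j|) tends to zero in mean. The functions z ↦ exp(−|Mz|), with M in the range of DG, form a precompact family in the supremum norm. Lemma 5 therefore holds with a supremum over this family inside the expectation. In particular, it applies to the random matrix M = DG(X(x)). Dominated convergence, using (B2), completes the proof. □

**Step 2: Reduction to a fixed outcome.** Tile ℝᵈ by cubes of side τ = N^{−1/(2d)}, and let Θ_N be the union of the cubes contained in Θ. Every compact subset of Θ lies in Θ_N for large N, so |Θ∖Θ_N| → 0.

By Chernoff's inequality and the Borel–Cantelli lemma, the following holds almost surely. Each cube Q of Θ_N contains (1+o(1))N∫_Q ρ sample points, uniformly in Q, and for large N no cube contains more than CNτᵈ.

Split each cube of Θ_N into cells Vᵢ of equal ρ-mass, one for each sample point θᵢ in the cube. Write ι(x) = i for x ∈ Vᵢ. Each cell has ρ-mass (1+o(1))/N. The remaining o(N) sample points are called *exterior*, and for them Vᵢ = ∅.

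Let g_j^N equal g_j when both x and x + δ_j v lie in Θ_N, and zero otherwise. Let Σ′ denote the sum over pairs (i,l) that include an exterior point. Put

$$R_N=\frac1J\sum_{j=1}^J\Big[\iint(g_j-g_j^N)(1+|v|^p)+\frac{\delta_j^{-d}}{N^2}{\sum}'K^j_{il}\Big(1+\frac{|\theta_i-\theta_l|^p}{\delta_j^p}\Big)\Big].$$

Every negative power of N is o(δ_J), so the perturbations allowed in the theorem change each kernel entry by a factor 1+o(1). By (B2), E R_N ≤ C|Θ∖Θ_N| + Cδ_J^{−d}/N → 0.

It suffices to show that every subsequence of sample sizes has a further subsequence along which the error tends to zero almost surely. Put b = ⌈log(J+1)⌉. We choose the further subsequence so that, almost surely, R_N → 0 and

$$\iint|g_{1,J}-g|(1+|v|^p)\to0,\qquad \frac1J\sum_{j=1}^J\iint|g_{j,b}-g|\to0, \tag{B3}$$

$$\frac1J\sum_{j=1}^J\iint_{\Theta\times B_R}e^{s|\xi_j|}\ \text{ is bounded, for all positive integers }R,s. \tag{B4}$$

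Lemma 7 allows (B3). Lemma 5 and dominated convergence allow (B4), since each of those averages converges in mean to a finite constant.

We now fix an outcome for which these statements, the cube counts, the Hölder continuity of X and Theorem 1 all hold. Constants may depend on this outcome.

**Step 3: From sums to integrals.** Hölder continuity gives |y_{ι(x)} − Y(x)| = o(δ_J^α), uniformly on Θ_N. Let Σ″ denote the sum over pairs with no exterior point. Uniformly over j ≤ J and nonnegative arrays (z_{il}),

$$\frac{\delta_j^{-d}}{N^2}{\sum}''K^j_{il}\,z_{il}=(1+o(1))\iint g_j^N(x,v)\,z_{\iota(x),\,\iota(x+\delta_jv)}\,dx\,dv . \tag{B5}$$

Apply this to the indicator of each row. Together with (B1), (B3) and R_N → 0, it gives

$$\sum_i\Big|\frac{D_i}N-\int_{V_i}\beta\rho^2c_0(X)\Big|\to0 .$$

Require Λ₀ ≥ 2βρ₊ sup c₀. Each integral is then at most Λ/N for large N, so truncating Dᵢ at Λ can only decrease this sum. After normalizing,

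$$\sum_i|\hat\pi_i-\pi(V_i)|\to0,\qquad \max_i\hat\pi_i\le C/N. \tag{B6}$$

**Step 4: The true parameters nearly attain 𝒥\*.** Fix x₀ ∈ Θ and 0 < η < 1. Let s = 1/(‖L‖ diam Θ), and put

$$f^\circ(x)=sL(x-x_0),\qquad a^\circ=-\log\omega\circ G^--p\log s-\eta,\qquad w_i^\circ=f^\circ(\theta_i).$$

The number Z lies between ρ₋ inf c₀ and ρ₊ sup c₀. So we can choose Λ₀, with the stated dependence, to exceed ‖a°‖_{C^{k+1}}. Direct substitution gives 𝒬(f°,a°) = e^{−η} and 𝒥(f°,a°) = 𝒥\* − dη/p.

The difference quotient |w°_{ι(x+δ_j v)} − w°_{ι(x)}|/δ_j equals |sLv| + O(τ/δ_J). By (B5), (B3), (B1) and R_N → 0, we get 𝒬_N(w°,a°) → e^{−η}. The pair is therefore feasible for large N.

The density of ν_{w°} is uniformly bounded, by (B6) and the upper bound on cube counts. Replace each weight π̂ᵢ by π(Vᵢ), and then replace the center f°(θᵢ) by f°(x) for x ∈ Vᵢ. This changes the density by o(1) + O(τ/δ_J) in L¹. The result is a mollification of f°_*π, up to vanishing mass. So the densities converge in L¹ to that of f°_*π.

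These densities are uniformly bounded and have a common bounded support, so their entropies converge. Hence 𝒥_N(w°,a°) → 𝒥\* − dη/p. Since η is arbitrary, the pair (w,a_N) chosen by the algorithm satisfies

$$\liminf\mathcal J_N(w,a_N)\ge\mathcal J^*. \tag{B7}$$

**Step 5: Feasible configurations obey the limiting constraint.** A configuration may depend on the random kernels, and so may lower its energy by adapting to them. We show that it cannot gain in this way on average over the scales. Define f_N = w_{ι(·)} on Θ_N, and f_N = 0 elsewhere.

**Lemma 8** *Every subsequence has a further subsequence along which f_N → f in L¹(Θ) and a_N → a locally in C^k. The limits satisfy f ∈ W^{1,1}_{loc}, |f| ≤ 1 and 𝒬(f,a) ≤ 1.*

**Proof of Lemma 8.** The Arzelà–Ascoli theorem gives the convergence of a_N. Fix open sets U ⋐ U′ ⋐ Θ, a radius R ≥ 1, and q ∈ (1,p). Take χ ∈ C_c¹(U′) with 0 ≤ χ ≤ 1 and χ = 1 on U. Choose j₀ so that 2Rδ_{j₀} is less than both dist(U′, ∂Θ) and dist(supp χ, ∂U′). For j₀ ≤ j ≤ J, put

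$$\Delta_j(x,v)=\frac{f_N(x+\delta_jv)-f_N(x)}{\delta_j}.$$

For large N we have g_j^N = g_j on U′ × B_R. Feasibility and (B5) give

$$\frac1J\sum_{j=j_0}^J\iint_{U'\times B_R}e^{a_N(Y(x))}g_j\,|\Delta_j|^p\le1+o(1). \tag{B8}$$

On this set, g_j ≥ ρ₋² exp(−C|ξ_j|). By Hölder's inequality and (B4),

$$\frac1J\sum_{j=j_0}^J\iint_{U'\times B_R}|\Delta_j|^q\le C,\qquad\text{hence}\qquad\max_j\iint_{U'\times B_R}|\Delta_j|\le CJ^{1/q}. \tag{B9}$$

*Compactness.* Some j ≥ J/2 has ∬_{U′×B₁}|Δ_j|^q ≤ C. Take a smooth probability density φ supported in B₁, and set f̃_N(x) = ∫f_N(x + δ_j v)φ(v)dv. Then

$$\tilde f_N-f_N=\delta_j\int\Delta_j\,\varphi\,dv,\qquad\nabla\tilde f_N=-\int\Delta_j\otimes\nabla\varphi\,dv .$$

So f̃_N is bounded in W^{1,q}(U′), and f̃_N − f_N → 0 in L^q(U′). Apply Rellich's theorem along an exhaustion of Θ, and recall that |f_N| ≤ 1. This yields a subsequence converging in L¹(Θ) to some f ∈ W^{1,q}_{loc}.

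*Difference quotients vary slowly with the scale.* We have the exact identity

$$\Delta_j(x,v)=\tfrac12(z+z'),\qquad z=\Delta_{j+1}(x,v),\quad z'=\Delta_{j+1}(x+\delta_{j+1}v,\,v).$$

Let Ψ(z) = (1 + |z|²)^{1/2} and I_j = ∬_{U′×B_R} χΨ(Δ_j). Let

$$e_j=\tfrac12\Psi(z)+\tfrac12\Psi(z')-\Psi\big(\tfrac12(z+z')\big)\ge0$$

be the convexity deficit. Translating x in the term that contains z′, and using (B9), gives

$$\iint\chi\,e_j\le I_{j+1}-I_j+C\delta_jJ^{1/q}.$$

The sum over j telescopes, so Σ_{j<J} ∬χe_j ≤ CJ^{1/q}.

The Hessian of Ψ is at least Ψ^{−3} times the identity. So for T ≥ 1 we have e_j ≥ cT^{−3}|z − z′|² wherever |z|, |z′| ≤ T. Apply the Cauchy–Schwarz inequality on that set, and (B9) on its complement. Since Δ_j − Δ_{j+1} = (z′ − z)/2,

$$\frac1J\sum_{j=j_0}^{J-1}\iint_{U\times B_R}|\Delta_{j+1}-\Delta_j|\le CT^{3/2}J^{-(1-1/q)/2}+CT^{1-q}\le CJ^{-c}, \tag{B10}$$

on taking T to be a small power of J.

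*Decoupling.* Write ⟨F_j⟩ = J⁻¹ Σ_{j=j₀}^J ∬_{U×B_R} F_j. Let ζ(x,v) be a bounded measurable vector field. For 0 ≤ m < b, shifting the summation index gives

$$\big|\langle g_j\,\zeta\cdot\Delta_j\rangle-\langle g_{j+m}\,\zeta\cdot\Delta_j\rangle\big|\le Cb\,\big(J^{-c}+J^{1/q-1}\big)\to0 .$$

Here (B10) controls the overlapping terms, and (B9) controls the at most 2b terms at the ends. Averaging over m replaces g_j by g_{j,b}.

The functions g_{j,b} − g are uniformly bounded, so (B3) gives ⟨|g_{j,b} − g|^{q/(q−1)}⟩ → 0. By Hölder's inequality and (B9), we may then replace g_{j,b} by g.

Finally, J⁻¹Σ_jΔ_j is bounded in L^q(U × B_R). Moving the difference quotients onto a test function shows that it converges in distributions to ∇f v. It therefore converges weakly in L^q. We conclude that

$$\langle g_j\,\zeta\cdot\Delta_j\rangle\to\iint_{U\times B_R}g\ \zeta\cdot(\nabla f\,v). \tag{B11}$$

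*The constraint.* Fix a number T′, and let ζ₀ = ∇f v · 1{|∇f| ≤ T′}. By convexity,

$$|\Delta_j|^p\ge(1-p)|\zeta_0|^p+p\,|\zeta_0|^{p-2}\zeta_0\cdot\Delta_j,$$

where the last term is zero if ζ₀ = 0. Restrict (B8) to U × B_R and insert this bound. Use (B3), (B11), and the uniform convergence of a_N on the bounded set Y(Θ). We obtain

$$\iint_{U\times B_R}e^{a(Y)}g\,|\zeta_0|^p\le1 .$$

Let T′ → ∞, R → ∞ and U ↑ Θ. By (B1), 𝒬(f,a) ≤ 1. □

**Step 6: Conclusion.** Take a subsequence as in Lemma 8. By (B6), ν_w converges weakly to f_*π, and Σπ̂ᵢa_N(yᵢ) → ∫a(Y)dπ. Entropy is weakly upper semicontinuous on probability measures supported in a fixed ball. So (B7) gives 𝒥(f,a) ≥ 𝒥\*.

By Theorem 1, f = S∘L for a similarity S. We have f_N → f in L¹, the cells have vanishing diameter, and only o(N) points are exterior. Hence

$$\frac1N\sum_i|S^{-1}(w_i)-L\theta_i|\to0 .$$

For our fixed outcome, every subsequence has a further subsequence with this property. The error therefore tends to zero along the whole sequence chosen in Step 2. □

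## C Appendix: Proof of Theorem 3

**Part (a).** Since G is known and injective, we may take the data to be the points X(θᵢ). Tile ℝᵈ by half-open cubes Q of side t ≤ 1, and let μ_Q = X_*(ρ1_Q). If γ_s is a Gaussian mollifier of width s, then (SNO2) and nα < d give

$$\mathbb E\,\|\mu_Q*\gamma_s\|_2^2\le C\iint_{Q\times Q}|x-x'|^{-n\alpha}\,dx\,dx'\le Ct^{2d-n\alpha}.$$

Let s → 0. By Plancherel's theorem and monotone convergence, μ_Q almost surely has a density u_Q. At most Ct^{−d} cubes meet Θ, so E Σ_Q‖u_Q‖₂² ≤ Ct^{d−nα}.

Given X and X(θᵢ) = z, the probability that θᵢ ∈ Q is u_Q(z)/Σ_{Q′}u_{Q′}(z). Given X, the largest of these probabilities has mean

$$m_t=\int\max_Qu_Q\le|X(\Theta)|^{1/2}\Big(\sum_Q\|u_Q\|_2^2\Big)^{1/2}.$$

Thus m_t → 0 in probability as t → 0. Fix t with P(2ᵈm_t ≤ 1/4) ≥ 3/4.

Condition on A, on the data, and on any randomness used by the procedure. The wᵢ are now fixed, and the θᵢ are independent. A ball of radius t/2 meets at most 2ᵈ cubes. So, for every affine T, the expected fraction of indices with |T(wᵢ) − θᵢ| ≤ t/2 is at most 2ᵈ times the average of the largest conditional probabilities. By the law of large numbers, this bound tends to 2ᵈm_t.

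The sets {(w,θ) : |T(w) − θ| ≤ t/2} are sublevel sets of quadratic polynomials in 2d variables. They therefore form a Vapnik–Chervonenkis class. By symmetrization, which needs only independence, the actual fractions differ from their expectations by o(1) in probability, uniformly in T.

For large N, with probability at least 1/2, every affine T thus misses at least half of the θᵢ by more than t/2. On that event ℓ(w) ≥ t/4.

**Part (b).** In the first model, Θ = (0,1)ᵈ, ρ is uniform, and

$$\psi(x)=(\cos x_1,\ \sin x_1,\ x_2,\dots,x_d)\in\mathbb R^{d+1}.$$

Let D = diag(2,1,…,1). Let σ(x₁) be arc length along the curve (2cos x₁, sin x₁), and put F(x) = (σ(x₁), x₂, …, x_d). The second model has domain F(Θ), density F_*ρ and embedding Dψ∘F⁻¹. Both embeddings are smooth, isometric and bi-Lipschitz.

Write the parameters of the second model as F(θᵢ). Its data are then ADψ(θᵢ). The matrices A and AD have nondegenerate Gaussian laws in the same finite-dimensional space. So the laws of (A, θ₁, θ₂, …) and (AD, θ₁, θ₂, …) are mutually absolutely continuous, and convergence in probability under one implies it under the other.

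Suppose a procedure were consistent for both models. In the first model, both θᵢ and F(θᵢ) would then be affine functions of wᵢ ∈ ℝᵈ, up to vanishing average error. The sample points on the graph {(x, σ(x₁))} ⊂ ℝ^{d+1} would lie at vanishing average distance from some hyperplane.

However, the functions 1, x₁, …, x_d, σ(x₁) are linearly independent. By compactness and the uniform law of large numbers, the average distance to every hyperplane stays bounded away from zero. This is a contradiction. □

## References

[1] Donoho, D. L. & Grimes, C. (2003) Hessian eigenmaps: locally linear embedding techniques for high-dimensional data, *Proc. Natl. Acad. Sci. USA*, **100**, pp. 5591–5596.

[2] Tenenbaum, J. B., de Silva, V. & Langford, J. C. (2000) A global geometric framework for nonlinear dimensionality reduction, *Science*, **290**, pp. 2319–2323.

[3] Donoho, D. L. & Grimes, C. (2005) Image manifolds which are isometric to Euclidean space, *J. Math. Imaging Vision*, **23**, pp. 5–24.

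[4] Wakin, M. B., Donoho, D. L., Choi, H. & Baraniuk, R. G. (2005) The multiscale structure of non-differentiable image manifolds, *Proc. SPIE*, **5914**.

[5] Baraniuk, R. G. & Wakin, M. B. (2009) Random projections of smooth manifolds, *Found. Comput. Math.*, **9**, pp. 51–77.

[6] Hegde, C., Wakin, M. B. & Baraniuk, R. G. (2007) Random projections for manifold learning, *Advances in Neural Information Processing Systems*, **20**.

[7] Lawrence, N. (2005) Probabilistic non-linear principal component analysis with Gaussian process latent variable models, *J. Mach. Learn. Res.*, **6**, pp. 1783–1816.

[8] Whiteley, N., Gray, A. & Rubin-Delanchy, P. (2022) Statistical exploration of the manifold hypothesis, arXiv:2208.11665.

[9] Hyvärinen, A. & Pajunen, P. (1999) Nonlinear independent component analysis: existence and uniqueness results, *Neural Networks*, **12**, pp. 429–439.

[10] Singer, A. & Coifman, R. R. (2008) Non-linear independent component analysis with diffusion maps, *Appl. Comput. Harmon. Anal.*, **25**, pp. 226–239.

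[11] Anderes, E. & Chatterjee, S. (2009) Consistent estimates of deformed isotropic Gaussian random fields on the plane, *Ann. Statist.*, **37**, pp. 2324–2350.

[12] Barański, K., Gutman, Y. & Śpiewak, A. (2020) A probabilistic Takens theorem, *Nonlinearity*, **33**, pp. 4940–4966.

[13] Talagrand, M. (1998) Multiple points of trajectories of multiparameter fractional Brownian motion, *Probab. Theory Related Fields*, **112**, pp. 545–563.

[14] Bedford, T. & Fisher, A. M. (1992) Analogues of the Lebesgue density theorem for fractal sets of reals and integers, *Proc. London Math. Soc.*, **64**, pp. 95–124.

[15] Bourgain, J., Brezis, H. & Mironescu, P. (2001) Another look at Sobolev spaces, in *Optimal Control and Partial Differential Equations* (IOS Press, Amsterdam), pp. 439–455.

[16] García Trillos, N. & Slepčev, D. (2016) Continuum limit of total variation on point clouds, *Arch. Ration. Mech. Anal.*, **220**, pp. 193–241.

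[17] Wang, T. & Isola, P. (2020) Understanding contrastive representation learning through alignment and uniformity on the hypersphere, *Proc. International Conference on Machine Learning*.

[18] Lewis, D. R. (1978) Finite dimensional subspaces of L_p, *Studia Math.*, **63**, pp. 207–212.

[19] Friz, P. & Shekhar, A. (2013) Doob–Meyer for rough paths, *Bull. Inst. Math. Acad. Sinica (N.S.)*, **8**, pp. 73–84.

[20] Hajłasz, P. (1993) Change of variables formula under minimal assumptions, *Colloq. Math.*, **64**, pp. 93–101.

[21] Iwaniec, T. & Martin, G. (2001) *Geometric Function Theory and Non-linear Analysis* (Oxford University Press, Oxford).

[22] Geman, D. & Horowitz, J. (1980) Occupation densities, *Ann. Probab.*, **8**, pp. 1–67.
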